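# Exact Learning Curves of Wide Neural Networks with Physics-Informed Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slower eigenvalue decay of the neural tangent kernel (NTK) is usually taken to mean faster training. We compute the learning curves of infinitely wide physics-informed networks from standard random initialization, and find that for the training loss the opposite holds in dimension $d\ge3$. For any depth, an activation whose $k$-th derivative jumps, and a linear operator of order $m<k$ and of any type, the eigenvalues decay with exponent $\beta=(2(k-m)+d-1)/d$. The loss decays with exponent $1-(d-2)/(d\beta)$, and we give its leading constant for $d\ge2$. For elliptic Dirichlet problems we also find the exact asymptotics of the boundary loss and, if $d<4k+8$, of the solution error. The loss is dominated by the interior residual, but the error is dominated by the boundary.

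## 1 Introduction

Physics-informed neural networks (PINNs) [1] solve a problem $Tu=f$ in $\Omega\subset\mathbb R^d$, $Bu=g$ on $\partial\Omega$, by minimizing
$$\mathcal L=\tfrac12\|Tu-f\|^2+\tfrac12\|Bu-g\|^2$$
over the parameters of a network. They are often slow to train [2]. The usual explanation is spectral bias [3]: a wide network follows a linear flow driven by its NTK [4], and components with small eigenvalues are learned late. A basic question is whether the difficulty comes from the differential operator or from competition between the two terms of the loss [5].

Gan, Li, Lin and Shi [6] identified the NTK of the interior loss of a deep network as $T_xT_{x'}\Theta$, where $\Theta$ is the ordinary NTK. They also identified the Gaussian limit of the initial residual. They argued that a large class of operators does not accelerate the eigenvalue decay, and observed numerically that operators of higher order slow it. They concluded that attention should go to the balance between the loss terms, which their theory does not cover.

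Eigenvalues alone do not determine a learning curve, because the distribution of the initial residual over the eigenfunctions also matters. In this paper we compute the curves themselves, with the boundary term included. For activations such as $\mathrm{ReLU}^k$, the eigenvalues decay like $j^{-\beta}$ and the loss like $t^{-\gamma}$, where
$$\beta=\frac{2(k-m)+d-1}{d},\qquad \gamma=1-\frac{d-2}{d\beta}.\tag{1}$$
Raising the order $m$ always flattens the spectrum. It speeds up the decay of the loss for $d=1$, the dimension of the training experiments in [6]. It costs an explicit constant factor for $d=2$, and a power of $t$ for every $d\ge3$. No ellipticity or symmetry is needed for $d\ge2$, so heat, wave and transport equations are included.

For second-order elliptic Dirichlet problems we then solve the coupled dynamics at the boundary. A boundary mode is not learned at the rate given by the boundary block of the NTK. The interior residual slows it by the exponential of an explicit relative entropy, for every fixed choice of loss weights. For $d<4k+8$, these modes make up the whole solution error to leading order.

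The closest earlier work concerns regression. Velikanov and Yarotsky [7] derived the case $m=0$ of our loss formula by an asymptotic localization argument. Step 2 of our proof of Theorem 3.3 is a version of their idea with error bounds. Chen, Li and Lin [8] showed that the roughness of the initial function limits ReLU regression. The reproducing kernel Hilbert spaces (RKHSs) of our kernels on the sphere are known [9, 10].

For PINNs, Jin and Wu [11] obtain eigenvalue decay rates for shallow networks and symmetric operators on the sphere. The reweighting of frequencies by the operator is discussed in [12, 13, 14], and [13] leaves the influence of the boundary open. Convergence of the limiting flow is proved in [15]. To our knowledge, exact learning curves of PINNs on general domains have not been obtained before.

Section 2 describes the setting, and Section 3 states and proves the main results. Section 4 gives examples and Section 5 concludes. Two technical proofs are in the appendices.

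## 2 Preliminary

### 2.1 Function Spaces and Symbols

Let $\Omega$ be a bounded Lipschitz domain. The dual of $H^c(\Omega)$ is the space $H^{-c}_{\bar\Omega}$ of elements of $H^{-c}(\mathbb R^d)$ supported in $\bar\Omega$, and $C_c^\infty(\Omega)$ is dense in this dual [16]. Spaces are complexified when convenient. We write $D=-i\partial$, and $\sim$ means that the ratio tends to 1.

We use the standard calculus of pseudodifferential operators $\mathrm{Op}(c)$ with symbols in $S^j=S^j_{1,0}$, in left quantization, and its semiclassical version $\mathrm{Op}_h$ [17, 18]. Its estimates involve only finitely many seminorms of the symbols. We also use the following Weyl law.

**Lemma 2.1** (Birman and Solomyak [19]). *Let $P$ be a classical pseudodifferential operator of order $-a<0$ with principal symbol $P_0$. As $\mu\to0$, the number of singular values of $1_\Omega P1_\Omega$ above $\mu$ is*
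$$\mu^{-d/a}\Big((2\pi)^{-d}\,\mathrm{vol}\{(x,\xi)\in\Omega\times\mathbb R^d:|P_0|>1\}+o(1)\Big).$$

### 2.2 Settings of Neural Network

We take the network of [6], with $L\ge1$ hidden layers, and add a bias to the first layer:
$$z^1(x)=W^0x+b^0,\qquad z^{l+1}(x)=n_l^{-1/2}W^l\sigma(z^l(x)),\quad l=1,\dots,L.$$
All parameters start as independent standard normal variables. At infinite width, the covariance and the NTK satisfy $\Sigma_1=\Theta_1=1+x\cdot y$ and
$$\Sigma_{l+1}=\mathbb E\,\sigma(z(x))\sigma(z(y)),\qquad \Theta_{l+1}=\Sigma_{l+1}+\Theta_l\,\mathbb E\,\sigma'(z(x))\sigma'(z(y)),$$
where $z$ is a centered Gaussian field with covariance $\Sigma_l$. Put $\Sigma=\Sigma_{L+1}$ and $\Theta=\Theta_{L+1}$. We identify kernels with their integral operators. Note that $\Theta\succeq\Sigma$.

**Assumption 1.** For some integer $k\ge1$, the activation $\sigma\in C^{k-1}(\mathbb R)$ is smooth on $(-\infty,0]$ and on $[0,\infty)$, with polynomially bounded derivatives, and $J=\sigma^{(k)}(0+)-\sigma^{(k)}(0-)\neq0$.

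Examples are $\mathrm{ReLU}^k$, ELU and softsign.

### 2.3 Training Dynamics

**Assumption 2.** The operator $T=\sum_{|\alpha|\le m}T_\alpha\partial^\alpha$ has real coefficients in $C^\infty(\mathbb R^d)$ and order $m<k$. Its principal symbol $p(x,\xi)=\sum_{|\alpha|=m}T_\alpha(x)(i\xi)^\alpha$ is not identically zero over $\Omega$. If $d=2$, there are $C,c>0$ with
$$\mathrm{vol}\{(x,\xi)\in\Omega\times\mathbb S^1:|p|\le\delta\}\le C\delta^c\quad\text{for all }\delta>0.\tag{2}$$
The linear operator $B$ is bounded from $H^m(\Omega)$ to a Hilbert space $Z$, and vanishes on functions with compact support in $\Omega$. The problem has a solution $u^*\in H^{k+1/2}(\Omega)$.

By the Remez inequality, (2) holds whenever the top-order coefficients have no common zero in $\bar\Omega$. The operator $B$ may be zero. It may also encode boundary, periodic or initial conditions of order less than $m$, with any fixed weights.

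Throughout,
$$s=k+\tfrac{d-1}2,\qquad a=2(s-m),\qquad \beta=\frac ad,\qquad \gamma=\frac{2(k-m)+1}{a},$$
in agreement with (1). Let $\mathcal H$ be the RKHS of $\Theta$ on $\Omega$. We show below that $\mathcal H=H^s(\Omega)$.

Let $A=(T,B)$, with values in $Y=L^2(\Omega)\times Z$, and let $A^\dagger:Y\to\mathcal H$ be its Hilbert adjoint. Then $A^\dagger=\Theta A^*$, where $A^*:Y\to H^{-m}_{\bar\Omega}$ is the distributional transpose. The kernel gradient flow is
$$\dot u_t=-A^\dagger A(u_t-u^*),\qquad u_0\sim\mathrm{GP}(0,\Sigma).\tag{3}$$
This is the limiting flow of [6], with the population loss and a boundary term. All our results concern (3).

The physics-informed NTK is $\mathcal K=AA^\dagger$. If $B=0$, its kernel is $T_xT_{x'}\Theta$. With $e_t=u_t-u^*$ and $U_t=\exp(-tA^\dagger A)$, acting on $H^m(\Omega)$, we have
$$e_t=U_te_0,\qquad AU_t=e^{-t\mathcal K}A,\qquad \mathcal L(t)=\tfrac12\|Ae_t\|^2.$$
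We often use that the variance of a continuous linear functional of $u_0$ is its squared norm on the RKHS of $\Sigma$.

## 3 Main Results

Assumptions 1 and 2 are in force unless stated otherwise. We first describe the kernels and the spectrum, then the loss, and finally the boundary.

### 3.1 Structure of the Kernels

Put $q_l(x)=\Sigma_l(x,x)$ and $\dot q_l=\mathbb E\,\sigma'(\sqrt{q_l}\,N)^2$, with $N$ standard normal. Define an angle $\alpha_l\in[0,\pi]$ and a symmetric matrix $M_l(x)$ by
$$\cos\alpha_l(x,y)=\frac{\Sigma_l(x,y)}{\sqrt{q_l(x)q_l(y)}}=1-\tfrac12(y-x)^{\top}M_l(x)(y-x)+O(|y-x|^3).$$

**Proposition 3.1.** *Each $M_l$ is positive definite. The operators $\Theta$ and $\Sigma$ are classical pseudodifferential operators of orders $-2s$ and $-2s-2$. Their principal symbols $\theta=\theta_{L+1}$ and $\varsigma=\varsigma_{L+1}$ are positive, and are given by $\theta_1=\varsigma_1=0$ and*
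$$\theta_{l+1}=\dot q_l\theta_l+\frac{C_0\,\Theta_l(x,x)\,q_l^{k-1}}{\sqrt{\det M_l}\;|\xi|_l^{2s}},\qquad \varsigma_{l+1}=\dot q_l\varsigma_l+\frac{2s\,C_0\,q_l^{k}}{\sqrt{\det M_l}\;|\xi|_l^{2s+2}}.\tag{4}$$
*Here $|\xi|_l^2=\xi^\top M_l^{-1}\xi$ and $C_0=J^22^{k+d-2}\pi^{(d-3)/2}\Gamma(s)$. Their RKHSs on $\Omega$ are $H^s(\Omega)$ and $H^{s+1}(\Omega)$, with equivalent norms.*

The proof is in Appendix A. Write
$$\lambda(x,\xi)=|p(x,\xi)|^2\,\theta(x,\xi),$$
which is homogeneous of degree $-a$ in $\xi$. The next result makes precise the flattening observed in [6].

**Corollary 3.2.** *The eigenvalues of $\mathcal K$ satisfy $\mu_j\sim(W/j)^\beta$, where $W=(2\pi)^{-d}\mathrm{vol}\{(x,\xi):x\in\Omega,\ \lambda>1\}$.*

*Proof.* If $B=0$, apply Lemma 2.1 to $T\Theta T^*$. In general, the $\mu_j$ are the eigenvalues of the form $\|Tv\|^2+\|Bv\|^2$ on $\mathcal H$. If $0\le\chi\le1$ is smooth and equals 1 near $\partial\Omega$, then $\|Bv\|\le C\|\chi v\|_{H^m}$. Apply Lemma 2.1 with $T$ replaced by the operators $\partial^\alpha\circ\chi$, $|\alpha|\le m$, and shrink the support of $\chi$. This shows that the form $\|Bv\|^2$ has $o(\mu^{-d/a})$ eigenvalues above $\mu$. By Weyl's inequalities it does not affect the leading term. ∎

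### 3.2 The Training Loss

**Theorem 3.3** (Exact loss curve). *Let $d\ge2$. As $t\to\infty$,*
$$t^\gamma\mathcal L(t)\longrightarrow \frac{\Gamma(\gamma)}{2^{1+\gamma}\,a\,(2\pi)^d}\int_\Omega\int_{\mathbb S^{d-1}}\frac{\varsigma\,|p|^{2(1-\gamma)}}{\theta^{\gamma}}\,d\xi\,dx\ \in(0,\infty).\tag{5}$$
*The convergence holds in $L^1(\mathbb P)$, and also almost surely if $d\ge3$.*

The limit does not depend on the solution, the boundary conditions, their weights or the lower-order terms of $T$.

*Proof.* Multiply $u_0$, the coefficients of $T$ and both variables of the kernels by a smooth cutoff equal to 1 within distance 2 of $\Omega$. This does not change the flow. Put $t=R^a$, so that $t^{\gamma-1}=R^{2-d}$. For a random function $v$ define the seminorm
$$|v|_t=\big(t^\gamma\,\mathbb E\|AU_tv\|^2\big)^{1/2}.$$

*Step 1: a priori bounds.* By the spectral theorem, $\sqrt t\,AU_t$ is uniformly bounded on $\mathcal H$ and tends strongly to zero. Since $H^{s+1}(\Omega)$ embeds compactly in $\mathcal H$,
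$$\|AU_tv\|\le C\min\{\|v\|_{H^m(\Omega)},\,t^{-1/2}\|v\|_{H^s(\Omega)}\},\qquad \|AU_t\|_{H^{s+1}\to Y}=o(t^{-1/2}).\tag{6}$$
We have $k+\frac12=(1-\gamma)m+\gamma s$ and $\gamma\le1$. Interpolation and the density of $H^{s+1}$ therefore give $|u^*|_t\to0$.

Since $\Sigma$ has order $-2s-2$, we have $\mathbb E|\hat u_0(\xi)|^2\le C\langle\xi\rangle^{-2s-2}$. In particular, $\mathbb E\|u_0\|_{H^c}^2<\infty$ for $c<k+\frac12$. Now let $c$ range over a bounded subset of $S^j$, with support where $|\xi|\asymp\rho$ and $\mathrm{dist}(x,\Omega)\le1$. The composition formula gives
$$\mathbb E\|\mathrm{Op}(c)u_0\|^2=\mathrm{tr}\big(\mathrm{Op}(c)\Sigma\,\mathrm{Op}(c)^*\big)=(2\pi)^{-d}\iint|c|^2\varsigma\,dx\,d\xi+O(\rho^{2j-2k-2}).\tag{7}$$

Fix a smooth radially nonincreasing $\kappa_0$, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. For small $\varepsilon>0$ put $\kappa(\xi)=\kappa_0(\varepsilon\xi)-\kappa_0(\xi/\varepsilon)$. Split $u_0$ into
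$$u^{\rm lo}=\kappa_0\big(\tfrac{D}{\varepsilon R}\big)u_0,\qquad u^{\rm mid}=\kappa\big(\tfrac DR\big)u_0,\qquad u^{\rm hi}=u_0-u^{\rm lo}-u^{\rm mid}.$$
The $H^m$ bound in (6) gives $|u^{\rm hi}|_t^2\le C\varepsilon^{a\gamma}$. If $d\ge3$, the $H^s$ bound gives $|u^{\rm lo}|_t^2\le C\varepsilon^{d-2}$.

*Step 2: frequencies of size $R$.* Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Pointwise, $\mathbb E|\partial^\alpha u^{\rm mid}|^2\le C_\varepsilon R^{2|\alpha|-2k-1}$. Hence (6) and the Leibniz rule give
$$\limsup_{t\to\infty}|(1-\chi)u^{\rm mid}|_t^2\le C_\varepsilon\int_\Omega(1-\chi)^2.$$

For $0\le\tau\le t$ define
$$c_\tau=\chi(x)\,p\,e^{-\tau\lambda}\kappa(\xi/R),\qquad y_\tau=(\mathrm{Op}(c_\tau)u_0,\,0)\in Y.$$
These symbols are bounded in $S^m$. In $y_\tau$ we may replace $u_0$ by $\tilde u=\tilde\kappa(D/R)u_0$, where $\tilde\kappa\in C_c^\infty(\mathbb R^d\setminus0)$ equals 1 on the support of $\kappa$.

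The leading part of $A^\dagger y_\tau=\Theta T^*\mathrm{Op}(c_\tau)\tilde u$ is $\mathrm{Op}(\theta\bar pc_\tau)\tilde u$. It has compact support in $\Omega$, so $B$ annihilates it. The remainder is one order lower, and $A$ is bounded on $H^m$. Applying $T$ to the leading part gives $\mathrm{Op}(\lambda c_\tau)\tilde u$, again up to one order lower. Therefore
$$\|\dot y_\tau+\mathcal Ky_\tau\|\le CR^{-a-1}\|\tilde u\|_{H^m},\qquad \|y_0-A\chi u^{\rm mid}\|\le CR^{-1}\|\tilde u\|_{H^m}.$$
Since $e^{-\tau\mathcal K}$ is a contraction, Duhamel's formula gives $\|AU_t\chi u^{\rm mid}-y_t\|\le CR^{-1}\|\tilde u\|_{H^m}$. Also $\mathbb E\|\tilde u\|_{H^m}^2\le C_\varepsilon t^{-\gamma}$. By (7) and rescaling $\xi$,
$$|\chi u^{\rm mid}|_t^2\longrightarrow(2\pi)^{-d}\iint\chi^2\kappa^2|p|^2\varsigma\,e^{-2\lambda}\,dx\,d\xi.\tag{8}$$
This step is valid for $d=1$ as well.

*Step 3: low frequencies for $d=2$.* Here (6) gives the same bound for every dyadic block, so we need a gain. Let $v=(\kappa_0(D/\rho)-\kappa_0(2D/\rho))u_0$ with $2\le\rho\le\varepsilon R$.

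For $0<\delta\le1$ choose smooth cutoffs $\chi^\pm$ with values in $[0,1]$ and derivatives $O(\delta^{-|\alpha|})$. We require that $\chi^-\in C_c^\infty(\Omega)$, that $\chi^+=1$ on $\Omega$, and that they agree outside the $\delta$-neighborhood of $\partial\Omega$. Put
$$p_\delta=|p|^2+\delta|\xi|^{2m},\qquad \varphi=\mathrm{Op}\Big(\frac{\chi^-p}{\theta\,p_\delta}\Big)v,\qquad r_\delta=\chi^+-\chi^-\frac{|p|^2}{p_\delta}.$$
On $\Omega$ we have $v=A^\dagger(\varphi,0)+\mathrm{Op}(r_\delta)v+Ev$, where $E$ has order $-1$. All the seminorms needed are bounded by a fixed power of $1/\delta$.

For the first term, $\|AU_tA^\dagger\|=\|\mathcal Ke^{-t\mathcal K}\|\le1/t$ and $\mathbb E\|\varphi\|^2\le C\delta^{-n}\rho^a$ for some fixed $n$. For the other two terms use the $H^s$ bound in (6), together with (7). By (2), the integral of $r_\delta^2$ over $\mathbb R^2\times\mathbb S^1$ is $O(\delta^{c_1})$ for some $c_1>0$. After enlarging $n$,
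$$|v|_t^2\le C\delta^{c_1}+C\delta^{-n}\big(\rho^{-1}+(\rho/R)^a\big).$$
Taking $\delta$ to be a small power of the last bracket gives $|v|_t\le C(\rho^{-c_2}+(\rho/R)^{c_2})$ with $c_2>0$.

Fix $\rho_0\ge2$ and sum over $\rho=2^{-i}\varepsilon R\ge\rho_0$. The rest of $u^{\rm lo}$ is bounded in mean square in $H^{s+1}$, so it is negligible by (6). Letting $t\to\infty$ and then $\rho_0\to\infty$ gives $\limsup_t|u^{\rm lo}|_t\le C\varepsilon^{c_2}$.

*Step 4: conclusion.* Let $t\to\infty$, then $\chi\uparrow1_\Omega$, and then $\varepsilon\to0$. We obtain
$$2t^\gamma\,\mathbb E\mathcal L(t)\longrightarrow(2\pi)^{-d}\int_\Omega\int_{\mathbb R^d}|p|^2\varsigma\,e^{-2\lambda}\,d\xi\,dx.$$
Use polar coordinates and the identity $\int_0^\infty r^{-a\gamma-1}e^{-2\ell r^{-a}}dr=\Gamma(\gamma)(2\ell)^{-\gamma}/a$. This gives (5) for the expectation.

By (6), $\sqrt{\mathcal L(t)}$ is Lipschitz along the Cameron–Martin space $H^{s+1}$ with constant $o(t^{-1/2})$. Gaussian concentration shows that the variance of $\sqrt{t^\gamma\mathcal L(t)}$ tends to zero, which gives convergence in $L^1(\mathbb P)$. If $d\ge3$, a fixed deviation has probability at most $2\exp(-ct^{1-\gamma})$. The Borel–Cantelli lemma at integer times and the monotonicity of $\mathcal L$ give almost sure convergence. ∎

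In dimension one the exponent in (1) is still correct, and it now exceeds 1.

**Proposition 3.4.** *Let $d=1$ and suppose that $\|v\|_{H^m}\le C\|Av\|$ for all $v\in H^m(\Omega)$. Then $\mathbb E\mathcal L(t)=t^{-\gamma+o(1)}$.*

The hypothesis holds for regression. It also holds for uniquely solvable two-point boundary value problems with nonvanishing leading coefficient.

*Proof.* By Proposition 3.1, the covariance of $\chi u^{\rm mid}$ on $\Omega$ is at most $C\Sigma$, uniformly in $R$. So (8) gives $\mathbb E\mathcal L(t)\ge ct^{-\gamma}$.

For the upper bound, note that $s=k$, $\gamma=1+1/a$ and $\theta=\vartheta(x)\xi^{-2k}$. Fix $0<\varepsilon<\frac12$. We first show that $\Theta:H^{-k+\varepsilon}_{\bar\Omega}\to H^{k+\varepsilon}(\Omega)$ is an isomorphism, a shift property of Vishik–Eskin type. It is injective by Proposition 3.1. Define
$$Ev=v-\Theta(-\partial)^k\big(1_\Omega v^{(k)}/\vartheta\big).$$
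Extension by zero is bounded on $H^c$ for $0\le c<\frac12$, and $\partial^k\Theta(-\partial)^k-\vartheta$ has order $-1$. Hence $E$ maps $H^{k+c}(\Omega)$ into $H^{k+c+1}(\Omega)$ for these $c$.

The range of $\Theta$ contains that of the Fredholm operator $I-E$, so it is closed. If $\psi$ annihilates this range, then $\psi=E^*\psi\in H^{-k}_{\bar\Omega}$ and $\Theta\psi=0$ in $\Omega$, whence $\psi=0$. This proves the isomorphism. Consequently
$$|\langle v,v_1\rangle_{\mathcal H}|\le C\|v\|_{H^{k+\varepsilon}}\|v_1\|_{H^{k-\varepsilon}}\le C\|v\|_{H^{k+\varepsilon}}\|v_1\|_{\mathcal H}^{1-2\varepsilon/a}\|Av_1\|^{2\varepsilon/a}.$$
Take $v_1=U_{2t}v$ and use $\|Av_1\|\le t^{-1/2}\|U_tv\|_{\mathcal H}$. This gives $\|U_tv\|_{\mathcal H}\le Ct^{-\varepsilon/a}\|v\|_{H^{k+\varepsilon}}$, and so $\mathcal L(2t)\le Ct^{-1-2\varepsilon/a}\|e_0\|_{H^{k+\varepsilon}}^2$. Take expectations and let $\varepsilon\uparrow\frac12$. ∎

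**Remark 3.5.** The slowdown comes from the random initial function. If $u_0=0$ and $u^*\in\mathcal H$, then $\mathcal L(t)=o(1/t)$ in every dimension.

A very strong spectral bias also removes the polynomial slowdown. For tanh, which is outside Assumption 1, $\Theta$ is smooth and $\mu_j$ decays faster than every power. If $u^*\in\mathcal H$, then $\Sigma\preceq\Theta$ gives, for every $\varepsilon>0$,
$$2\,\mathbb E\mathcal L(t)\le\sum_j\mu_je^{-2t\mu_j}+\|u^*\|_{\mathcal H}^2/t=O(t^{-1+\varepsilon}).$$
This upper bound agrees with $\beta=\infty$ in (1).

### 3.3 The Boundary Loss and the Solution Error

The boundary term is invisible in (5), but it controls the accuracy of the solution. In this subsection we assume:

- $d\ge2$, $k\ge3$, $\partial\Omega$ is smooth and $u^*\in H^{s+1}(\Omega)$;
- $T$ is of second order and elliptic on $\bar\Omega$, and its Dirichlet problem is uniquely solvable;
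- $Bu=\sqrt w\,u|_{\partial\Omega}\in L^2(\partial\Omega)$, with a fixed weight $w>0$.

Let $\nu$ be the inner unit normal at $x\in\partial\Omega$, and let $\omega\ne0$ be tangent at $x$. The real quadratic $\tau\mapsto p(x,\omega+\tau\nu)$ has one root $\zeta$ with $\operatorname{Im}\zeta>0$. Let $P_\zeta$ be the Cauchy distribution with density $\operatorname{Im}\zeta/(\pi|\tau-\zeta|^2)$. Evaluating $\theta$ and $\varsigma$ at $(x,\omega+\tau\nu)$, define
$$\theta_\partial(x,\omega)=2\operatorname{Im}\zeta\,\exp\int\log\theta\,dP_\zeta(\tau),\qquad \varsigma_\partial(x,\omega)=\theta_\partial\int\frac{\varsigma}{\theta}\,dP_\zeta(\tau).$$
Put $b=2s-1=2k+d-2$. These two functions are homogeneous in $\omega$ of degrees $-b$ and $-b-2$.

**Theorem 3.6** (Exact boundary and error curves). *As $t\to\infty$,*
$$\mathbb E\|u_t-u^*\|^2_{L^2(\partial\Omega)}\sim\int_{T^*\partial\Omega}\varsigma_\partial\,e^{-2wt\theta_\partial}\,\frac{dx\,d\omega}{(2\pi)^{d-1}}=C_1\,(wt)^{-\frac{2k+1}{2k+d-2}}.\tag{9}$$
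*If $d<4k+8$, then also*
$$\mathbb E\|u_t-u^*\|^2_{L^2(\Omega)}\sim\int_{T^*\partial\Omega}\frac{\varsigma_\partial}{2\operatorname{Im}\zeta}\,e^{-2wt\theta_\partial}\,\frac{dx\,d\omega}{(2\pi)^{d-1}}=C_2\,(wt)^{-\frac{2k+2}{2k+d-2}}.\tag{10}$$
*The constants $C_1,C_2>0$ depend on $T$ only through $\zeta$.*

**Remark 3.7.** The boundary block of $\mathcal K$ has principal symbol $w\theta_0$, where $\theta_0=\frac1{2\pi}\int\theta(x,\omega+\tau\nu)\,d\tau$. The actual learning rate is $w\theta_\partial$. The entropy of $P_\zeta$ is $\log(4\pi\operatorname{Im}\zeta)$, so
$$\frac{\theta_0}{\theta_\partial}=\exp\mathrm{KL}\Big(P_\zeta\,\Big\|\,\frac{\theta\,d\tau}{2\pi\theta_0}\Big)>1.\tag{11}$$
This factor measures the conflict between the two loss terms. Rescaling either term does not change it.

We prove the theorem through two lemmas. Write $\mathcal G_tv=(U_tv)|_{\partial\Omega}$ and $h=t^{-1/b}$. Let $V$ be a real, smooth, compactly supported vector field tangent to $\partial\Omega$. The first lemma, proved in Appendix B, says that training almost commutes with $V$.

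**Lemma 3.8.** *For $v\in H^{s+1}(\Omega)$ and $t\ge1$,*
$$\|\mathcal G_tv\|_{H^{1+b/2}}+t\|\mathcal G_tv\|_{H^{1-b/2}}\le C\|v\|_{H^{s+1}},\qquad \|V\mathcal G_tv-\mathcal G_tVv\|_{H^{b/2}}\le C\|v\|_{H^s}.$$

The second lemma follows a single boundary mode. Use local coordinates $(x',x_d)$ in which $x_d$ is the signed distance to the boundary, positive in $\Omega$, the lines $x'=\text{const}$ are normal, and surface measure is $dx'$. Fix $\psi_0\in C_c^\infty(\mathbb R^{d-1})$ of unit $L^2$ norm. For $z=(x_0,\omega)$ with $\omega\ne0$, put
$$\psi_z(x')=h^{-(d-1)/4}\,\psi_0\big((x'-x_0)/\sqrt h\big)\,e^{i\omega\cdot x'/h}.$$

**Lemma 3.9.** *As $t\to\infty$,*
$$h^{-b}\,\mathbb E|\langle\mathcal G_tVu_0,\psi_z\rangle|^2\longrightarrow|\omega\cdot V(x_0)|^2\,\varsigma_\partial(z)\,e^{-2w\theta_\partial(z)}.$$
*The left side is uniformly bounded for $z$ in compact subsets of $\{\omega\ne0\}$.*

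*Proof.* The bound holds because $\mathcal G_tV:H^{s+1}(\Omega)\to H^{b/2}(\partial\Omega)$ is uniformly bounded and $\|\psi_z\|_{H^{-b/2}}\le Ch^{b/2}$. Now fix $z$. For a principal symbol $c$ write $c_z(\tau)=c(x_0,\omega+\tau\nu)$.

*Step 1: the half-line problem.* The solutions of $p_z(D)F=0$ in $H^s(0,\infty)$ are the multiples of $F_0(y)=e^{i\zeta y}$. Minimize $\frac1{2\pi}\int\theta_z|\hat G|^2d\tau$ over $G\in H^{-s}_{[0,\infty)}$, subject to $\langle G,F_0\rangle=\hat G(\bar\zeta)=1$.

This is the classical Szegő–Krein problem [20]. Let $O$ be the outer function in the lower half-plane with $|O|^2=\theta_z\asymp\langle\tau\rangle^{-2s}$. Then $O\hat G$ ranges over the Hardy space. Evaluation at $\bar\zeta$ has squared norm $1/(2\operatorname{Im}\zeta)$ there, and its extremal functions are multiples of $1/(\tau-\zeta)$. So the minimum is $2\operatorname{Im}\zeta\,|O(\bar\zeta)|^2=\theta_\partial$, and the minimizer $G_0$ satisfies $\frac1{2\pi}\theta_z|\hat G_0|^2d\tau=\theta_\partial\,dP_\zeta$. Together with the Euler–Lagrange equation, this gives
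$$\theta_z(D)G_0=\theta_\partial F_0\ \text{ on }(0,\infty),\qquad \frac1{2\pi}\int\varsigma_z|\hat G_0|^2d\tau=\varsigma_\partial.\tag{12}$$
The distribution $\delta_0-G_0$ annihilates $F_0$. By the Hahn–Banach theorem, for each $\varepsilon>0$ there is $\varphi\in C_c^\infty(0,\infty)$ with
$$\|\delta_0-G_0-p_z(D)\varphi\|_{H^{-s}}\le\varepsilon.\tag{13}$$

*Step 2: transfer to $\Omega$.* For $G\in H^c(\mathbb R)$ put $[G]=\psi_z(x')\chi(x_d)G(x_d/h)$, where $\chi$ is a fixed cutoff equal to 1 near 0. If $P$ is a classical operator of order $j$ with principal symbol $P_0$, then
$$\|[G]\|_{H^c}\le Ch^{1/2-c}\|G\|_{H^c},\qquad \big\|P[G]-h^{-j}[(P_0)_z(D)G]\big\|_{H^{c-j}}=o(h^{1/2-c}).\tag{14}$$
The first bound follows from Plancherel's theorem, because $\hat\psi_z$ is concentrated near $\omega/h$ with rapidly decaying tails. If $\hat G\in C_c^\infty$, then $[G]$ concentrates at $x=x_0$ and $h\xi'=\omega$, with $h\xi_d$ bounded. The second bound then follows by freezing the symbol, and density extends it to every $G$.

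Let $\phi$ solve $T\phi=0$ with $\phi|_{\partial\Omega}=\psi_z$. Extend $F_0$ to a Schwartz function. By (14), $T[F_0]=o(h^{-b/2})$ in $H^{s-2}(\Omega)$. Elliptic regularity gives $\phi=[F_0]+o(h^{-b/2})$ in $\mathcal H$. With $\Phi=h^{-1}[G_0]\in H^{-s}_{\bar\Omega}$, equations (12) and (14) give
$$\Theta\Phi=h^b\theta_\partial\,\phi+o(h^{b/2})\quad\text{in }\mathcal H.\tag{15}$$

The element $\Psi=h^{-1}\Theta[\delta_0]$ of $\mathcal H$ represents the functional $v\mapsto\langle v|_{\partial\Omega},\psi_z\rangle$. By (13)–(15), for small $h$,
$$\big\|\Psi-h^b\theta_\partial\phi-A^\dagger(h[\varphi],0)\big\|_{\mathcal H}\le C\varepsilon h^{b/2},\qquad \|h[\varphi]\|_{L^2}\le C_\varepsilon h^{3/2}.$$

*Step 3: the dynamics.* We have $\|U_\tau A^\dagger\|\le\tau^{-1/2}=h^{b/2}\sqrt{t/\tau}$. Since $\varepsilon$ is arbitrary, it follows that, uniformly for $0<\tau\le t$,
$$\|U_\tau\Psi-h^b\theta_\partial U_\tau\phi\|_{\mathcal H}\le o(h^{b/2})\sqrt{t/\tau}.\tag{16}$$
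Because $T\phi=0$, we have exactly $\frac d{d\tau}U_\tau\phi=-wU_\tau\Psi$. Insert (16) and integrate up to $t=h^{-b}$. This gives $U_t\phi=e^{-w\theta_\partial}\phi+o(h^{-b/2})$. Using (15) and (16) once more, $U_t\Psi=e^{-w\theta_\partial}\Theta\Phi+o(h^{b/2})$.

As $U_t$ is self-adjoint on $\mathcal H$, uniformly for $v\in H^{s+1}$,
$$\langle\mathcal G_tVv,\psi_z\rangle=\langle Vv,U_t\Psi\rangle_{\mathcal H}=e^{-w\theta_\partial}\langle v,V^*\Phi\rangle+o(h^{b/2})\|v\|_{H^{s+1}}.$$
The required variance is therefore $e^{-2w\theta_\partial}\langle V\Sigma V^*\Phi,\Phi\rangle+o(h^b)$. By (12) and (14), the last pairing is $h^b|\omega\cdot V(x_0)|^2\varsigma_\partial+o(h^b)$. ∎

*Proof of Theorem 3.6.* Put $g_t=\mathcal G_tu_0$. Expand it in the eigenfunctions of $(1-\Delta_{\partial\Omega})^{1/2}$, whose eigenvalues satisfy $\eta_j\asymp j^{1/(d-1)}$. By Lemma 3.8, the $j$-th coefficient has variance at most $C\eta_j^{-2}\min\{\eta_j^{-b},t^{-2}\eta_j^b\}$. Summing,
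$$\mathbb E\|g_t\|_{H^c}^2\le Ch^{2k+1-2c},\qquad -1\le c\le1.\tag{17}$$
Interpolation in Lemma 3.8 gives $\|\mathcal G_tu^*\|_{H^c}^2\le Ch^{b+2-2c}$. This is smaller than (17) by the factor $h^{d-1}$, so we may ignore $\mathcal G_tu^*$.

Now let $c(z)\ge0$ be a smooth symbol, compactly supported over one chart and away from $\omega=0$. Its coherent-state quantization satisfies
$$Q_c(g):=(2\pi h)^{1-d}\int c(z)\,|\langle g,\psi_z\rangle|^2dz=\langle\mathrm{Op}_h(c)g,g\rangle+o(1)\|g\|^2.$$
As a form on $H^{b/2}(\partial\Omega)$, $Q_c$ has norm $O(h^b)$ and trace $O(h^{b+1-d})=O(h^{2k-1})$. By Lemma 3.8, the same bounds hold for the form $v\mapsto Q_c(V\mathcal G_tv-\mathcal G_tVv)$ on $H^s(\Omega)$.

The expectation of this last form at $v=u_0$ is its trace on the RKHS of $\Sigma$. The embedding of that space in $H^s$ is compact. Split it into a finite-rank part and a part of small norm, and use the norm bound on the first and the trace bound on the second. Since $d\ge2$, the expectation is $o(h^{2k-1})$. Lemma 3.9 and dominated convergence now give
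$$h^{1-2k}\,\mathbb E\,Q_c(Vg_t)\longrightarrow(2\pi)^{1-d}\int c\,|\omega\cdot V|^2\varsigma_\partial\,e^{-2w\theta_\partial}dz.$$

Sum over finitely many fields $V$ spanning every tangent space, and replace $c$ by $c/\sum_V|\omega\cdot V|^2$. The errors in the calculus are controlled by (17). With a partition of unity we obtain, for all $c\in C_c^\infty(T^*\partial\Omega\setminus0)$,
$$h^{-2k-1}\,\mathbb E\langle\mathrm{Op}_h(c)g_t,g_t\rangle\longrightarrow(2\pi)^{1-d}\int c\,\varsigma_\partial\,e^{-2w\theta_\partial}dz.$$

Let $\mathcal N$ be a classical operator on $\partial\Omega$ of order $j\in\{0,-1\}$, with principal symbol $\mathcal N_0$. By the $H^{\pm1}$ bounds in (17), frequencies outside $[\varepsilon/h,1/(\varepsilon h)]$ contribute $O(\varepsilon h^{2k+1-j})$ to $\mathbb E\|g_t\|^2_{H^{j/2}}$. Hence
$$h^{j-2k-1}\,\mathbb E\langle\mathcal Ng_t,g_t\rangle\longrightarrow(2\pi)^{1-d}\int\mathcal N_0\,\varsigma_\partial\,e^{-2w\theta_\partial}dz.\tag{18}$$
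Taking $\mathcal N=I$ and rescaling $\omega$ proves (9).

For (10), write $e_t=\mathcal P(e_t|_{\partial\Omega})+e_t^\circ$, where $\mathcal P$ is the Poisson operator of $T$. By Boutet de Monvel's calculus [21], $\mathcal P^*\mathcal P$ is classical of order $-1$, with principal symbol $\int_0^\infty|e^{i\zeta y}|^2dy=1/(2\operatorname{Im}\zeta)$. By (18), the first summand has the asymptotics (10).

It remains to bound $e_t^\circ$. Duality with the adjoint Dirichlet problem gives $\|e_t^\circ\|\le C\|Te_t\|_{(H^2)'}$. Since $A$ maps $\mathcal H$ isomorphically onto $H^{s-2}(\Omega)\times H^{b/2}(\partial\Omega)$,
$$\|Te_t\|_{(H^{s-2})'}\le C\|\mathcal K^{1/2}Ae_t\|\le Ct^{-1/2}\|Ae_{t/2}\|.$$
Interpolating with $L^2$ and using Theorem 3.3, we get $\mathbb E\|e_t^\circ\|^2\le Ct^{-\gamma-\min\{1,\,2/(s-2)\}}$. For $d=2$ this decay exponent exceeds $1+1/k=(2k+2)/b$. For $d\ge3$ it equals $(2k+1)/(2k+d-5)$, which exceeds $(2k+2)/b$ exactly when $d<4k+8$. So $e_t^\circ$ is negligible. ∎

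## 4 Examples

The following values are computed from the theorems.

**Order and dimension.** For the activation $\mathrm{ReLU}^6$ used in [6], the pairs $(\beta,\gamma)$ are:

| | $d=1$ | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|---|
| $T=I$ | $(12,\ 13/12)$ | $(13/2,\ 1)$ | $(14/3,\ 13/14)$ | $(21/10,\ 13/21)$ |
| $T=\Delta$ | $(8,\ 9/8)$ | $(9/2,\ 1)$ | $(10/3,\ 9/10)$ | $(17/10,\ 9/17)$ |
| $T=\Delta^2$ | $(4,\ 5/4)$ | $(5/2,\ 1)$ | $(2,\ 5/6)$ | $(13/10,\ 5/13)$ |

**The plane.** For $d=2$ the symbol $p$ drops out of (5). With one hidden layer, $M_1^{-1}=(1+|x|^2)(I+xx^\top)$ and $\varsigma/\theta=2s|\xi|_1^{-2}$, so
$$\mathbb E\mathcal L(t)\sim\frac{2k+1}{2k+1-2m}\cdot\frac1{8\pi t}\int_\Omega\frac{dx}{(1+|x|^2)^{3/2}}.$$
The Poisson, heat and wave equations in two variables therefore have the same loss curve to leading order.

**The Poisson equation in a ball.** Take the unit ball of $\mathbb R^3$ and one hidden layer of $\mathrm{ReLU}^3$ units. In expectation, the loss decays like $t^{-3/4}$, the boundary loss like $t^{-1}$ and the squared solution error like $t^{-8/7}$. Regression on the values of $u^*$ gives $t^{-7/8}$. So the PINN has the slower loss curve but, eventually, the more accurate solution.

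On the boundary, for $|\omega|=1$, we have $\zeta=i$ and $\theta\propto(1+2\tau^2)^{-4}$. The factor (11) is
$$\frac{\theta_0}{\theta_\partial}=\frac{5(1+\sqrt2)^8}{64\sqrt2}\approx63.75.$$
High boundary frequencies are thus learned about 64 times more slowly than the boundary block of the NTK suggests.

## 5 Conclusion

We have determined the learning curves of infinitely wide PINNs from standard initialization. A differential operator always flattens the spectrum, and in dimension three and higher this flattening comes with a polynomially slower loss. For elliptic Dirichlet problems with $d<4k+8$, the solution error is governed by the boundary, at a rate set by the coupling of the two loss terms. Neither the eigenvalue decay alone nor the separate diagonal blocks of the NTK reveal these effects.

The results concern the kernel flow with the population loss. We have not treated finite width or finitely many collocation points, and for smooth activations we have given only an upper bound.

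## Appendix A. Symbols of the Kernels

We prove Proposition 3.1.

**A class of kernels.** Write $y=x+\varrho e$ with $|e|=1$. For an integer $j\ge1$, let $\mathcal A_j$ consist of the kernels $K_0(x,y)+\varrho^jK_1(x,\varrho,e)$, where $K_0$ is smooth and $K_1$ is smooth up to $\varrho=0$.

Taylor expansion in $\varrho$ expands such a kernel into homogeneous terms. It therefore defines a classical pseudodifferential operator of order $-j-d$ [17]. For $\xi\neq0$, its principal symbol is the Fourier transform in $x-y$ of $\varrho^jK_1(x,0,e)$. The class is closed under products. If $K$ and $K'$ have principal symbols $c$ and $c'$, then $KK'$ has principal symbol $K(x,x)c'+K'(x,x)c$.

**One layer.** Let $F(q,q',\alpha)=\mathbb E\,\sigma(\sqrt qN)\sigma(\sqrt{q'}N')$, where $N,N'$ are standard normal with correlation $\cos\alpha$. In polar coordinates,
$$F=\frac1{2\pi}\int_0^\infty re^{-r^2/2}\int_0^{2\pi}\sigma(\sqrt q\,r\cos\varphi)\,\sigma(\sqrt{q'}\,r\cos(\varphi-\alpha))\,d\varphi\,dr.$$
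Splitting the inner integral at the zeros of the cosines shows that $F$ is smooth on $(0,\infty)^2\times[0,\pi)$.

Differentiate the inner integral $2k+2$ times in $\alpha\in(-\pi,\pi)$, placing $k+1$ derivatives on each factor. Each differentiated factor consists of two point masses and a bounded function. The result is
$$2(-1)^{k+1}J^2(qq')^{k/2}r^{2k}\,\delta_0(\alpha)+\text{a function bounded in }\alpha,$$
with bounds polynomial in $r$. Since $F$ is even in $\alpha$, its one-sided odd derivatives at 0 vanish below order $2k+1$, and the derivative of order $2k+1$ is half its jump. Hence
$$F=\sum_{i=0}^kF_i(q,q')(1-\cos\alpha)^i+\alpha^{2k+1}\tilde F(q,q',\alpha),\tag{19}$$
where $F_i$ and $\tilde F$ are smooth and
$$\tilde F(q,q,0)=c_kq^k,\qquad c_k=(-1)^{k+1}\frac{J^22^kk!}{2\pi(2k+1)!}.$$
Gaussian integration by parts gives $F_1(q,q)=-q\,\mathbb E\,\sigma'(\sqrt qN)^2$. The expansion (19) also holds for $\sigma'$, with $k-1$ in place of $k$.

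**Induction on the depth.** Suppose that $\Sigma_l\in\mathcal A_{2k+1}$ and $\Theta_l\in\mathcal A_{2k-1}$, with symbols $\varsigma_l$ and $\theta_l$. If $l\ge2$, suppose also that
$$\langle\Sigma_l\phi,\phi\rangle>0\quad\text{for all compactly supported }\phi\in H^{-s-1}\setminus\{0\}.\tag{20}$$
Point masses and their first derivatives belong to $H^{-s-1}$. So (20) implies that $q_l>0$, that $0<\alpha_l<\pi$ off the diagonal, and that $M_l$ is positive definite. For $l=1$ these facts are immediate. It follows that $\alpha_l/\varrho$ is smooth in $(x,\varrho,e)$ and equals $(e^\top M_le)^{1/2}$ at $\varrho=0$.

Substitute $(q_l(x),q_l(y),\alpha_l)$ into (19). The term $i=0$ is smooth, and the term $i=1$ has principal symbol $\dot q_l\varsigma_l$. The terms $i\ge2$ have principal symbol zero, because $1-\cos\alpha_l$ vanishes on the diagonal.

For the last term, the Fourier transform of $c_k|x|^{2k+1}$ away from the origin is
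$$c_k\,2^{2k+1+d}\pi^{d/2}\frac{\Gamma(s+1)}{\Gamma(-k-\frac12)}|\xi|^{-2s-2}=2s\,C_0|\xi|^{-2s-2}.$$
Likewise, that of $c_{k-1}|x|^{2k-1}$ is $C_0|\xi|^{-2s}$. In the expansion for $\sigma'$, only the last term contributes at order $-2s$. A linear change of variables and the product rule now give $\Sigma_{l+1}\in\mathcal A_{2k+1}$, $\Theta_{l+1}\in\mathcal A_{2k-1}$ and (4). In particular, both operators are elliptic.

To prove (20) for $l+1$, suppose that $\langle\Sigma_{l+1}\phi,\phi\rangle=0$. By the Cauchy–Schwarz inequality, $\Sigma_{l+1}\phi=0$ on $\mathbb R^d$, so $\phi$ is smooth by elliptic regularity. Then $\int\sigma(z(x))\phi(x)\,dx=0$ almost surely for $z\sim\mathrm{GP}(0,\Sigma_l)$.

By continuity, this identity holds on the whole support of the law of $z$, viewed as a continuous function on a closed ball containing $\operatorname{supp}\phi$. That support contains every affine function. For $l=1$ this is clear. For $l\ge2$ the support is the whole space, because (20) gives positive variance to every nonzero measure. Since $\sigma$ is continuous and not a polynomial, its compositions with affine functions span a dense subspace [22]. Hence $\phi=0$.

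**The RKHSs.** Gårding's inequality, compactness and (20) give $\langle\Sigma\phi,\phi\rangle\asymp\|\phi\|^2_{H^{-s-1}}$ on $H^{-s-1}_{\bar\Omega}$. Since $\Theta\succeq\Sigma$, the same argument gives $\langle\Theta\phi,\phi\rangle\asymp\|\phi\|_{H^{-s}}^2$ on $H^{-s}_{\bar\Omega}$. The RKHSs are the duals of these spaces. ∎

## Appendix B. Tangential Estimates

We prove Lemma 3.8 by adapting the classical tangential commutator argument from elliptic regularity.

Put $Y^c=H^{c-2}(\Omega)\times H^{c-1/2}(\partial\Omega)$. For $c\ge2$, the map $A:H^c(\Omega)\to Y^c$ is an isomorphism. Hence
$$\|y\|_+:=\|\mathcal K^{-1/2}y\|=\|A^{-1}y\|_{\mathcal H}\asymp\|y\|_{Y^s},\qquad \|y\|_-:=\|\mathcal K^{1/2}y\|\asymp\|y\|_{(Y^s)'}.$$
Moreover, $\mathcal K=A\Theta A^*$ maps $Y$ into $Y^{2s-2}\subset Y^{s+1}$.

Let $\mathcal V$ act on each component of $Y$ as $V+\frac12\operatorname{div}V$, with the surface divergence in the second component. Since $V$ is tangent to the boundary, $\mathcal V$ is skew-symmetric on $Y^3$. The operator $A_1=\mathcal VA-AV$ consists of a second-order operator and a smooth multiple of the trace, so it is bounded from $H^s$ to $Y^s$. Transposing gives $A^*\mathcal V=-V^*A^*-A_1^*$ on $Y^3$. Therefore
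$$[\mathcal V,\mathcal K]=A(V\Theta+\Theta V^*)A^*+A_1\Theta A^*+A\Theta A_1^*.$$
The leading symbols in $V\Theta+\Theta V^*$ cancel, so this operator has order $-2s$. It follows that
$$\|[\mathcal V,\mathcal K]y\|_+\le C\|y\|_-.\tag{21}$$

For $|\arg z|\le3\pi/4$, the resolvent $\mathcal R=(z+\mathcal K)^{-1}$ preserves $Y^{s+1}$, because $\mathcal Ry=(y-\mathcal K\mathcal Ry)/z$. The spectral theorem gives
$$|z|\,\|\mathcal Ry\|_++\|\mathcal Ry\|_-\le C\|y\|_+.$$
By (21), the same bound holds for $[\mathcal V,\mathcal R]y=-\mathcal R[\mathcal V,\mathcal K]\mathcal Ry$ when $y\in Y^{s+1}$.

Integrate against $e^{tz}dz/(2\pi i)$ along the rays $\arg z=\pm3\pi/4$, $|z|\ge1/t$, joined by the arc $|z|=1/t$ within the sector. For both $S=e^{-t\mathcal K}$ and $S=[\mathcal V,e^{-t\mathcal K}]$ we obtain
$$\|Sy\|_++t\|Sy\|_-\le C\|y\|_+,\qquad y\in Y^{s+1}.\tag{22}$$
For $S=e^{-t\mathcal K}$ this holds on all of $Y^s$. Now
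$$\mathcal VAU_tv-AU_tVv=[\mathcal V,e^{-t\mathcal K}]Av+e^{-t\mathcal K}A_1v.$$
Taking boundary components and using (22) gives the second estimate of the lemma. It also gives
$$\|g\|_{H^{b/2}}+t\|g\|_{H^{-b/2}}\le C\|v\|_{H^{s+1}}\qquad\text{for } g=\mathcal G_tv\ \text{ and for }\ g=V\mathcal G_tv.$$
Finally, choose finitely many fields $V$ spanning every tangent space of $\partial\Omega$. Then $\|g\|_{H^{c+1}}\le C(\|g\|_{H^c}+\sum_V\|Vg\|_{H^c})$ for every real $c$, and the first estimate follows. ∎
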